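# A Short Proof of the Accelerated SGD Rate for Non-Strongly-Convex Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varre and Flammarion (2022) showed that a stochastic Nesterov method with two step sizes solves least squares with an accelerated bias term and the optimal variance term $O(\sigma^2d/T)$. We give a short, self-contained proof of their theorem, for the same algorithm, assumptions and step sizes, with constants at least as good. A single scalar energy identity supplies all the deterministic estimates. Orthogonality of the gradient noise then bounds the bias by one summation and the variance by one induction. Their last-iterate bound follows in a few more lines.

## 1 Introduction

The error of stochastic gradient descent (SGD) on a least squares problem has two sources: the starting point, which gives the *bias*, and the noise in the labels, which gives the *variance*. Averaging brings the variance down to the statistical rate. Momentum (Nesterov, 1983) speeds up the decay of the bias, but it also amplifies the sampling noise, whose size depends on the current error.

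Varre and Flammarion (2022) proved that the two benefits can be combined without strong convexity. Their proof is long. It introduces three operators on $2d\times2d$ covariance matrices and bounds the associated inverses. This requires diagonalizing a nonsymmetric matrix and summing several series in its possibly complex eigenvalues. The proof also imports an exact-gradient bound from Flammarion and Bach (2015).

In this note, we show that these computations can be avoided. Along each eigendirection of the Hessian, a suitable quadratic energy drops at every exact-gradient step by *exactly* a multiple of the squared rescaled error. Evaluating this energy at two initial states tells us how the method responds to its starting point and to noise.

**Contributions.**

- In Section 3, we state the bound for the averaged iterate, which implies Theorem 1 of Varre and Flammarion (2022).
- In Section 4, we state the bound for the last iterate, which implies their Theorem 3.
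- In Section 5, we reduce the analysis to three short lemmas. The appendices complete the proofs and use no result from the literature.

### 1.1 Related Work

**Accelerated stochastic methods for least squares.** Dieuleveut et al. (2017) treat additive noise, and Jain et al. (2018) treat sampled gradients under strong convexity. Chen et al. (2026) study generalized linear prediction with a different algorithm. The closest work is Varre and Flammarion (2022), whose proof is the only earlier one we know for the bounds below. We keep three of their ideas: the fourth-moment estimate (2) with its factor $2/3$, the comparison of the summed bias with its exact-gradient counterpart, and the induction for the last iterate, which follows Varre et al. (2021). The time rescaling is due to Flammarion and Bach (2015).

**Stochastic approximation for least squares.** Writing an averaged iterate as a weighted sum of martingale differences goes back to Polyak and Juditsky (1992). The bias–variance split and matrix bounds on the variance process are standard (Bach and Moulines, 2013). Jain et al. (2017) and Meterez et al. (2025) give simplified analyses of SGD without momentum.

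**Potentials and impulse responses.** Our energy is a modification of the usual Nesterov potential. Versions of that potential appear in Jain et al. (2018), Even et al. (2021) and Varre and Flammarion (2022). Summing a squared impulse response by means of a quadratic Lyapunov function is classical in control theory (Dullerud and Paganini, 2000). Wan and Fang (2026) use squared impulse responses and martingale innovations to study constant-momentum SGD under a kurtosis assumption.

## 2 Setup: Stochastic Nesterov Acceleration

Let $(a_t,b_t)_{t\ge0}$ be independent copies of a square-integrable pair $(a,b)\in\mathbb R^d\times\mathbb R$. The risk is $\mathcal R(x)=\frac12\mathbb E(\langle a,x\rangle-b)^2$. We write $\|x\|_M^2=x^\top Mx$, and $\preceq$ denotes the positive semidefinite order.

**Covariance.** As in Varre and Flammarion (2022), $H=\mathbb E[aa^\top]$ is invertible, with no lower bound on its eigenvalues. Let $x_*$ be the minimizer of $\mathcal R$, and set $\eta=b-\langle a,x_*\rangle$ and $\eta_t=b_t-\langle a_t,x_*\rangle$. Then
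$$\mathbb E[\eta a]=0,\qquad \mathcal R(x)-\mathcal R(x_*)=\tfrac12\|x-x_*\|_H^2 .$$

**Assumption 1 (Fourth moment).** $\mathbb E[\|a\|^2aa^\top]\preceq R^2H$.

**Assumption 2 (Noise level).** $\mathbb E[\eta^2aa^\top]\preceq\sigma^2H$.

**Assumption 3 (Statistical condition number).** $\mathbb E[\|a\|_{H^{-1}}^2aa^\top]\preceq\tilde\kappa H$.

The model may be misspecified: we do not assume $\mathbb E[\eta\mid a]=0$.

**The algorithm.** Fix $\alpha,\beta>0$ and $z_0=x_0\in\mathbb R^d$. With the stochastic gradient $\nabla_t=(\langle a_t,x_t\rangle-b_t)a_t$, the AcSGD updates are
$$y_{t+1}=x_t-\beta\nabla_t,\qquad z_{t+1}=z_t-\alpha(t+1)\nabla_t,\qquad (t+2)x_{t+1}=(t+1)y_{t+1}+z_{t+1}.\tag{1}$$
Throughout, $n=T+1$. The weighted average of the iterates is
$$\bar x_T=\frac{2}{n(n+1)}\sum_{t=0}^T(t+1)x_t .$$

## 3 Convergence of the Averaged Iterates

**Theorem 1.** *Suppose that Assumptions 1, 2 and 3 hold, that $(\alpha+2\beta)R^2\le1$, and that $\alpha\le\beta/(2\tilde\kappa)$. Then, for every $T\ge0$,*
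$$\mathbb E\,\mathcal R(\bar x_T)-\mathcal R(x_*)\le\frac{12\,\|x_0-x_*\|^2}{\alpha n^2+2\beta n}+\frac{54\,\sigma^2d}{n}.$$

Appendix A.1 contains the proof.

**Comparison with Varre and Flammarion (2022).** For $T\ge1$, the right-hand side is at most
$$\min\Big\{\frac{12}{\alpha T^2},\frac{6}{\beta T}\Big\}\|x_0-x_*\|^2+\frac{54\,\sigma^2d}{T}.$$
Their Theorem 1 has the same hypotheses and the same form, with constants $12,48,72$ in place of $12,6,54$.

## 4 Last Iterate

For the last iterate, Varre and Flammarion use a stronger moment condition. It plays no role in Theorem 1.

**Assumption 4 (Uniform kurtosis).** $\mathbb E[\|a\|_M^2aa^\top]\preceq\kappa\operatorname{tr}(MH)H$ for every $M\succeq0$.

**Theorem 2.** *Suppose that Assumptions 2 and 4 hold, that $\kappa(\alpha+2\beta)\operatorname{tr}H\le1$, and that $\alpha\le\beta/(2\kappa d)$. Then, for every $T\ge0$,*
$$\mathbb E\,\mathcal R(x_T)-\mathcal R(x_*)\le\frac{3\,\|x_0-x_*\|^2}{\alpha n^2+2\beta n}+\frac32\Big((\alpha+2\beta)\operatorname{tr}H+\frac{2\alpha d}{\beta}\Big)\sigma^2 .$$

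Appendix A.2 contains the proof. Their Theorem 3 has the factor $\min\{3/(\alpha T^2),24/(\beta T)\}$ in the first term and the constant $2$ in the second.

## 5 Proof Technique

We work under the hypotheses of Theorem 1.

**Step sizes.** The step-size conditions enter in two ways. First, $H^2\preceq\mathbb E[(aa^\top)^2]\preceq R^2H$, so every eigenvalue $\lambda$ of $H$ satisfies $(\alpha+2\beta)\lambda\le1$. Second, by Assumptions 1 and 3,
$$\Gamma:=\frac13\Big((\alpha+2\beta)I+\frac{2\alpha}{\beta}H^{-1}\Big)\qquad\text{satisfies}\qquad\mathbb E\big[\|a\|_\Gamma^2\,aa^\top\big]\preceq\frac23H.\tag{2}$$

**Time rescaling.** Put $u_t=(t+1)(x_t-x_*)$, $v_t=t(y_t-x_*)$ and $w_t=z_t-x_*$, with $v_0=0$. Then (1) becomes
$$u_t=v_t+w_t,\qquad v_{t+1}=u_t-\beta g_t,\qquad w_{t+1}=w_t-\alpha g_t,\tag{3}$$
where $g_t=(t+1)\nabla_t=a_ta_t^\top u_t-(t+1)\eta_ta_t$.

**An energy identity.** Consider (3) in one dimension with the exact gradient $g_t=\lambda u_t$. Let $p_t$, $q_t$ and $k_t$ be the values of $u_t$ when $(v_0,w_0)$ equals $(1,0)$, $(0,1)$ and $(\beta,\alpha)$, respectively. These are polynomials in $\lambda$. Their values at $H$, denoted $P_t$, $Q_t$ and $K_t$, are symmetric and commute with $H$.

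The key observation is that, with $c=4-(\alpha+2\beta)\lambda$, the quantity
$$\frac{\lambda}{c}(2v_t+w_t)^2+\frac{w_t^2}{\alpha}+2\beta\lambda^2\sum_{j<t}u_j^2\tag{4}$$
is constant along every such scalar trajectory. Appendix C checks this in two lines and deduces the next lemma. To state it, define the nondecreasing sequence
$$B_t=\frac{4\,\|x_0-x_*\|^2}{\alpha+2\beta/(t+1)}.$$

**Lemma 3 (Exact gradients).** *For every $t\ge0$:*

- *(a) $H\sum_{j<t}K_j=I-P_t$ and $\|P_t\|_{\mathrm{op}}\le2$;*
- *(b) $\|Q_t(x_0-x_*)\|_H^2\le B_t/3$;*
- *(c) $\sum_{j<t}K_jHK_j\preceq\Gamma$.*

**Bias–variance decomposition.** By linearity, $u_t=u_t^{\mathrm b}+u_t^{\mathrm v}$. The bias process $u^{\mathrm b}$ solves (3) with every $\eta_t$ replaced by $0$. The variance process $u^{\mathrm v}$ solves (3) with $w_0$ replaced by $0$.

The following applies to either process, with its own $g_t$ and $w_0$. The vector $u_t$ depends only on the samples before time $t$. By induction and Assumptions 1 and 2, $u_t$ and $g_t$ are square integrable. The conditional mean of $g_t$ given the earlier samples is $Hu_t$. Thus $\xi_t=g_t-Hu_t$ is a martingale difference, and
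$$\Sigma_t:=\mathbb E[\xi_t\xi_t^\top]\preceq\mathbb E[g_tg_t^\top].\tag{5}$$

Step $t$ of (3) is an exact-gradient step followed by the addition of $-(\beta\xi_t,\alpha\xi_t)$ to the state $(v,w)$. Superposition therefore gives
$$u_t=Q_tw_0-\sum_{s<t}K_{t-1-s}\,\xi_s.\tag{6}$$
Since the $\xi_s$ are centered and uncorrelated,
$$C_t:=\mathbb E[u_tu_t^\top]=Q_tw_0w_0^\top Q_t+\sum_{s<t}K_{t-1-s}\,\Sigma_s\,K_{t-1-s}.\tag{7}$$

Lemma 3(c) bounds the error created by the noise, and (2) bounds the new noise created by that error. The round trip contracts by a factor $2/3$, so the feedback costs only a factor $3$. Appendix B makes this precise and proves the two remaining lemmas.

**Lemma 4 (Bias).** $\mathbb E\big\|\sum_{t=0}^Tu_t^{\mathrm b}\big\|_H^2\le n^2B_T$.

**Lemma 5 (Variance).** *The variance process satisfies $C_t\preceq3\sigma^2t^2\,\Gamma$ for every $t\ge0$, and* $\mathbb E\big\|\sum_{t=0}^Tu_t^{\mathrm v}\big\|_H^2\le9\sigma^2d\,n^3$.

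## 6 Conclusion

The guarantees of Varre and Flammarion (2022) follow from the conserved quantity (4) and the orthogonality of martingale differences. The conserved quantity replaces the eigenvalue calculations of their Appendix E and the imported exact-gradient bound. Formula (6) replaces the covariance operators, the inversions of their Appendix D, and the expansion of the covariances between different times. The argument relies on the linearity of the recursion, so losses other than the square loss would need further ideas.

## A Proof of the Main Results

**Organization.** This appendix derives the theorems from Lemmas 3–5. Appendix B derives Lemmas 4 and 5 from Lemma 3, and Appendix C proves Lemma 3.

### A.1 Proof of Theorem 1

We have $\bar x_T-x_*=\frac{2}{n(n+1)}\sum_{t=0}^T(u_t^{\mathrm b}+u_t^{\mathrm v})$. The inequality $\|x+y\|_H^2\le\frac32\|x\|_H^2+3\|y\|_H^2$ and Lemmas 4 and 5 give
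$$\frac12\mathbb E\|\bar x_T-x_*\|_H^2\le\frac{2}{n^4}\Big(\frac32n^2B_T+27\sigma^2d\,n^3\Big)=\frac{12\|x_0-x_*\|^2}{\alpha n^2+2\beta n}+\frac{54\sigma^2d}{n}.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

Taking $M=I$ and $M=H^{-1}$ in Assumption 4 gives Assumptions 1 and 3 with $R^2=\kappa\operatorname{tr}H$ and $\tilde\kappa=\kappa d$. Hence Section 5 applies. The step-size conditions also give $\kappa\operatorname{tr}(H\Gamma)\le2/3$.

For the bias process, we show by induction that $\operatorname{tr}(HC_t)\le B_t$. Suppose this holds for all $s<t$. By (5) and Assumption 4, for these $s$,
$$\Sigma_s\preceq\mathbb E\big[\|a\|_{C_s}^2aa^\top\big]\preceq\kappa B_tH.$$
Then (7) and Lemma 3(b,c) give $\operatorname{tr}(HC_t)\le B_t/3+\kappa B_t\operatorname{tr}(H\Gamma)\le B_t$, which closes the induction.

For the variance process, Lemma 5 gives $\mathbb E\|u_T^{\mathrm v}\|_H^2\le3\sigma^2n^2\operatorname{tr}(H\Gamma)$. Since $x_T-x_*=(u_T^{\mathrm b}+u_T^{\mathrm v})/n$, splitting the square as in A.1 yields
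$$\frac12\mathbb E\|x_T-x_*\|_H^2\le\frac{3B_T}{4n^2}+\frac92\sigma^2\operatorname{tr}(H\Gamma).$$
This is the stated bound. $\blacksquare$

## B Bias and Variance

We drop the superscript of the process under study.

### B.1 Bias: Proof of Lemma 4

Here $g_s=a_ta_t^\top u_t$ at $t=s$, and $a_s$ is independent of $u_s$. By (5) and (2),
$$\operatorname{tr}(\Gamma\Sigma_s)\le\mathbb E\big[\|a_s\|_\Gamma^2\langle a_s,u_s\rangle^2\big]\le\tfrac23\,\mathbb E\|u_s\|_H^2 .$$
Let $S=\sum_{t=0}^T\mathbb E\|u_t\|_H^2$, which is finite. Take the trace of (7) against $H$ and sum over $t\le T$. Lemma 3(b,c) gives
$$S\le\frac{nB_T}{3}+\sum_{s<T}\operatorname{tr}(\Gamma\Sigma_s)\le\frac{nB_T}{3}+\frac23S .$$
Thus $S\le nB_T$. By Cauchy–Schwarz, $\mathbb E\|\sum_{t=0}^Tu_t\|_H^2\le nS\le n^2B_T$. $\blacksquare$

### B.2 Variance: Proof of Lemma 5

Here $w_0=0$, so $\mathbb Eu_t=0$ by (6). The cross terms in $g_tg_t^\top$ are linear in $u_t$, which is independent of $(a_t,\eta_t)$, so they have mean zero. By (5) and Assumption 2,
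$$\Sigma_t\preceq\mathbb E\big[\|a\|_{C_t}^2aa^\top\big]+\sigma^2(t+1)^2H.\tag{8}$$

We claim that $\Sigma_t\preceq3\sigma^2(t+1)^2H$ for every $t\ge0$. Suppose this holds for all $s<t$. Then (7) and Lemma 3(c) give $C_t\preceq3\sigma^2t^2\Gamma$. By (8) and (2),
$$\Sigma_t\preceq2\sigma^2t^2H+\sigma^2(t+1)^2H\preceq3\sigma^2(t+1)^2H .$$
This proves the claim, and with it the bound on $C_t$.

Summing (6) and using Lemma 3(a),
$$\sum_{t=0}^Tu_t=-\sum_{s<T}H^{-1}(I-P_{T-s})\,\xi_s .$$
The summands are centered and uncorrelated. Each $I-P_j$ commutes with $H$ and has norm at most $3$. Therefore
$$\mathbb E\Big\|\sum_{t=0}^Tu_t\Big\|_H^2\le9\sum_{s<T}\operatorname{tr}(H^{-1}\Sigma_s)\le27\sigma^2d\sum_{s<T}(s+1)^2\le9\sigma^2d\,n^3.\qquad\blacksquare$$

## C Technical Lemma

**Proof of Lemma 3.** It suffices to treat one eigenvalue $\lambda$ of $H$. Recall that $c=4-(\alpha+2\beta)\lambda\ge3$.

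**Conservation of (4).** With $g_t=\lambda u_t$, recursion (3) gives $2v_t+w_t=2u_t-w_t$ and $2v_{t+1}+w_{t+1}=(c-2)u_t+w_t$. Factoring differences of squares,
$$\begin{aligned}
\frac\lambda c\big[(2v_{t+1}+w_{t+1})^2-(2v_t+w_t)^2\big]&=\lambda u_t\big(2w_t-(\alpha+2\beta)\lambda u_t\big),\\
\frac1\alpha\big[w_{t+1}^2-w_t^2\big]&=-\lambda u_t\big(2w_t-\alpha\lambda u_t\big).
\end{aligned}$$
The two lines add up to $-2\beta\lambda^2u_t^2$, so (4) is constant.

**Relations between $p$, $q$ and $k$.** One step maps $(1,0)$ to $(1,0)-\lambda(\beta,\alpha)$. It maps $(0,1)$ to that same vector plus $(0,1)$. By linearity, $p_{t+1}=p_t-\lambda k_t$ and $q_{t+1}=p_{t+1}+q_t$. Since $p_0=q_0=1$,
$$\lambda\sum_{j<t}k_j=1-p_t,\qquad q_t=\sum_{j\le t}p_j.\tag{9}$$

**Initial state $(1,0)$.** Here $u_t=p_t$, and (4) equals $4\lambda/c$. Its three terms are nonnegative, so $|2v_t+w_t|\le2$ and $w_t^2\le4\alpha\lambda/c\le4$. As $2p_t=(2v_t+w_t)+w_t$, we get $|p_t|\le2$. Together with (9), this proves (a).

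On the same trajectory, (3) and (9) give $w_{t+1}=-\alpha\lambda q_t$, and Cauchy–Schwarz gives $\sum_{j\le t}p_j^2\ge q_t^2/(t+1)$. Keeping the last two terms of (4) at time $t+1$, we obtain
$$\Big(\alpha+\frac{2\beta}{t+1}\Big)\lambda^2q_t^2\le\frac{4\lambda}{c}\le\frac{4\lambda}3 .$$
Dividing by $\lambda$ proves (b).

**Initial state $(\beta,\alpha)$.** Here $u_t=k_t$, and the conservation of (4) gives
$$2\beta\lambda^2\sum_{j<t}k_j^2\le\frac{\lambda(\alpha+2\beta)^2}{c}+\alpha=\frac{2\beta\lambda(\alpha+2\beta)+4\alpha}{c}.$$
Dividing by $2\beta\lambda$ and using $c\ge3$ yields $\lambda\sum_{j<t}k_j^2\le\frac13\big(\alpha+2\beta+\frac{2\alpha}{\beta\lambda}\big)$, which is (c). $\blacksquare$
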